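# A Short Proof of the Observe-then-Plan Guarantee for Tabular MDPs with State Observation Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Action-Contingent Noiselessly Observable MDP (ACNO-MDP), an agent sees the next state only if it pays to do so. Nam, Fleming and Brunskill showed that their algorithm *Observe-then-Plan*, with EULER exploration and exact planning, finds an $\epsilon$-optimal policy with high probability in $\tilde O(S^5A^2H^5R_{\max}^3/\epsilon^3)$ episodes. The setting is tabular and stationary, with a known initial distribution and with rewards and known costs in $[0,R_{\max}]$. We give a short, self-contained proof of this theorem for the same algorithm. The proof needs one concentration inequality and no regret bound. It also shows that $\tilde O(S^4A^2H^4R_{\max}^2/\epsilon^2)$ episodes suffice.

## 1 Introduction

A clinician can learn a patient's condition by ordering a test, but must weigh that knowledge against the test's cost. Nam, Fleming and Brunskill [1] model such decisions as ACNO-MDPs. Their algorithm first pays for every observation while EULER [2] steers toward each state-action pair in turn. It then solves the estimated POMDP.

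Their analysis starts from EULER's regret theorem and its refinement by Jin et al. [3]. It divides the states into significant and insignificant ones, applies confidence intervals to the former, and propagates the errors through $\alpha$-vectors. We replace this chain with two arguments.

- **Exploration.** It is enough to reach each target at a constant fraction of the best possible rate. This follows from crude upper and lower bounds on EULER's bonus and a harmonic sum.
- **Planning.** We couple the true and estimated models. A state contributes an amount proportional to its reaching probability times its estimation error. One inequality bounds this product for rare and common states alike.

## 2 Related Work

**Table 1: Analyses of *Observe-then-Plan* with EULER**

| Analysis | Imported results | Sample complexity |
|---|---|---|
| Nam et al. [1] | EULER's regret theorem, its refinement in [3], reward and $\ell_1$ confidence intervals, Chernoff bound, value difference lemma | $\tilde O(S^5A^2H^5R_{\max}^3/\epsilon^3)$ |
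| This paper | Chernoff bound (reproved below) | $\tilde O(S^4A^2H^4R_{\max}^2/\epsilon^2)$ |

**Costly observations.** We reprove Theorem 1 of [1], which is Theorem 2 of its appendix. We know of no other proof for this algorithm. Lee et al. [4] and Ryabchenko and Mou [5] analyze different algorithms, for states revealed in hindsight and for action-triggered observations respectively.

**Reward-free exploration.** Visiting states in proportion to their maximal reaching probabilities is the idea of Jin et al. [3]. Ménard et al. [6] obtain sharper rates in fully observed MDPs with another algorithm, whose bonuses decay like $1/n$.

**Proof techniques.** The closest idea to our exploration argument is the quasi-optimism of Lee and Oh [7], who show that a $1/n$ bonus gives optimism up to an additive error. We use a multiplicative version and observe that EULER's lower-order bonus terms already provide it. Absorbing errors into factors $1+1/H$ follows Azar et al. [8] and also appears in [6]. The coupling is a form of the simulation lemma of Kearns and Singh [9].

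## 3 Problem Setting

An ACNO-MDP $\mathcal M$ has $S$ states, $A$ control actions and a known initial distribution $b_0$. An episode has steps $t=0,\dots,H-1$ and discount factor $\gamma\in[0,1]$. Write $R=R_{\max}$. Action $a$ in state $s$ produces a reward in $[0,R]$ with mean $r(s,a)$ and a next state with law $p(s,a)$.

Each action has an observing version with the same dynamics, which reveals the next state at a known cost $c(s,a)\in[0,R]$. A policy is a conditional plan: it chooses actions from past actions and state observations. Its expected discounted reward net of costs is $V^\pi(b_0)\in[-HR,HR]$, and $V^*(b_0)=\max_\pi V^\pi(b_0)$. During exploration the initial state is visible, as EULER requires. It may be visible or hidden afterwards.

**The bound on costs.** Lemma 4 of [1] takes the rewards of both versions of an action to lie in $[0,R]$, which implies $c\le R$. Some such bound is necessary. Take $H=3$ and $\gamma=R=1$. Let the start state lead to $w$ with probability $\kappa$ and to $u$ otherwise. The following state is a fair coin, and naming it earns 1. Observation costs 1 at the start, $1/\kappa$ at $w$, and nothing elsewhere. For tiny $\kappa$, the data miss $w$ and the planner chooses to observe the coin. This has true value 0, while never observing has value $1/2$.

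## 4 Proofs

We analyze Algorithm 3 of [1], restated here with $N$ episodes per target.

---

**Algorithm 1** Observe-then-Plan [1]

**Phase 1.** For each target pair $(x,a_x)$:

1. Form an undiscounted MDP $\mathcal M'$ from $\mathcal M$ with reward $r'(s)=\mathbb 1[s=x]$. At $x$ the action is $a_x$, and the process moves to an absorbing terminal state.
2. Run a fresh copy of EULER on $\mathcal M'$ for $N$ episodes, always observing, with confidence parameter $\delta'=\delta/(4SA)$.
3. Record every real transition and reward of $\mathcal M$, including those from $(x,a_x)$.

**Phase 2.** Let $n(s,a)$ count the recorded samples of $(s,a)$. Form the empirical estimates $\hat p(s,a)$ and $\hat r(s,a)$, using any distribution and any value in $[0,R]$ if $n(s,a)=0$. Return an optimal policy $\hat\pi$ of the ACNO-MDP $(\hat p,\hat r,c,b_0)$.

---

**EULER.** We need only its update rule [2, Algorithm 1]. At the start of an episode, let $m=m(s,a)$ count the visits to $(s,a)$ so far in the current run. Let $\tilde p=\tilde p(s,a)$ be their empirical next-state law in $\mathcal M'$, and write $\tilde pf$ for the mean of $f$ under $\tilde p$. Starting from $\overline V_H=\underline V_H=0$, EULER computes

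$$
\begin{aligned}
Q_t(s,a)&=\min\{H-t,\ r'(s)+\tilde p\,\overline V_{t+1}+\beta(\overline V_{t+1})\},\qquad \overline V_t(s)=\max_aQ_t(s,a),\\
\underline V_t(s)&=\max\{0,\ r'(s)+\tilde p\,\underline V_{t+1}-\beta(\underline V_{t+1})\}\quad\text{at the maximizing action},
\end{aligned}
$$

and acts greedily with respect to $Q$. The bonus $\beta$ is infinite for $m\le1$. Since $r'$ is deterministic, for $m\ge2$ it is

$$
\beta(f)=\sqrt{\frac{2L}{m}}\left(\sqrt{\operatorname{Var}_{\tilde p}f}+\sqrt{\tilde p\,[(\overline V_{t+1}-\underline V_{t+1})^2]}\right)+\frac{(H+7)L}{3(m-1)}+\frac{4HL/3+H\sqrt{2L}}{m},
$$

where $L=\ln\big(28(S+1)ANH/\delta'\big)>5$. We set $\ell=3L/2$.

**Definition 1 (Reaching probability).** *Let $q(s)$ be the largest probability that $s\in\{s_0,\dots,s_{H-1}\}$, where $s_0\sim b_0$, over all policies that see the entire history of states.*

**Definition 2 (Model error).** *Let $\eta(s,a)=\|\hat p(s,a)-p(s,a)\|_1+|\hat r(s,a)-r(s,a)|/R$, and let $\eta(s)=\max_a\eta(s,a)$.*

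**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. For every ACNO-MDP as in Section 3, every $N\ge1$ and every $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$
V^*(b_0)-V^{\hat\pi}(b_0)\le C_0RH^2\ell\sqrt{S^3A/N}. \tag{1}
$$

*In particular, let $\epsilon>0$ and $\iota=\ln(eSAH/\delta)$. For every $N\ge CS^4AH^5R^3\iota^2/\epsilon^3$, the policy $\hat\pi$ is $\epsilon$-optimal with probability at least $1-\delta$. The total number of episodes needed is therefore*

$$
O\!\left(\frac{S^5A^2H^5R_{\max}^3\,\iota^2}{\epsilon^3}\right).
$$

This is the guarantee of [1], with two logarithmic factors in place of four. Since $\ell$ is logarithmic in $N$, solving (1) for the total $SAN$ gives the smaller bound in Table 1.

We first derive the theorem from three lemmas, which are proved afterwards. Lemma 1 is the Chernoff bound, Lemma 2 counts visits, and Lemma 3 is the coupling.

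*Proof.* Put $\theta=\ell\sqrt{SA/N}$. The right side of (1) equals $C_0HR\cdot SH\theta$ and the left side is at most $2HR$. We may therefore assume $SH\theta\le1$, which gives $\theta\le1$ and $N\ge H$.

With the convention $1/0=\infty$, the failure events are

$$
\begin{aligned}
F^{\rm visit}&=\left\{\exists (s,a):\ Nq(s)>30\big(n(s,a)+88S^2AH^2\ell^2\big)\right\},\\
F^{\rm model}&=\left\{\exists (s,a):\ \eta(s,a)>2\theta+\frac{2S\ell}{\theta\, n(s,a)}\right\}.
\end{aligned}
$$

Let $K=S(S+1)A^2NH(S+1+H)$. Lemma 2 gives $P(F^{\rm visit})\le4Ke^{-\ell}$.

For $F^{\rm model}$, regard the successive outcomes of each pair as an i.i.d. sequence drawn in advance. For each pair and each $n\le SANH$, apply Lemma 1 to the first $n$ rewards divided by $R$, and to each of the $S$ next-state indicators. An empirical mean with expectation $z$ then has error at most $\theta z+\ell/(\theta n)$. Summing these $S+1$ errors rules out $F^{\rm model}$. This takes at most $K$ applications, so $P(F^{\rm model})\le2Ke^{-\ell}$.

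Since $N\ge H$, we have $e^{L/2}\ge3SH\ge S+1+H$. The total failure probability is thus at most

$$
6Ke^{-\ell}=\frac{6\delta}{112}(S+1+H)e^{-L/2}\le\delta .
$$

Outside the failure events, every pair satisfies

$$
\begin{aligned}
q(s)\min\{1,H\eta(s,a)\}
&\le2H\theta+q(s)\min\left\{1,\frac{2HS\ell}{\theta\,n(s,a)}\right\}\\
&\le2H\theta+\frac{30}{N}\left(\frac{2HS\ell}{\theta}+88S^2AH^2\ell^2\right)\\
&\le62H\theta+2640SH^2\theta^2\ \le\ 2702H\theta .
\end{aligned}
$$

By Lemma 3, the true and estimated values of every policy differ by at most $5404RSH^2\theta$. Since $\hat\pi$ maximizes the estimated value, it loses at most twice this amount. This proves (1) with $C_0=10808$.

For the second claim we may assume $\epsilon<2HR$, since otherwise every policy is $\epsilon$-optimal. Write $N=ySAH^2\iota^2$, so that $y\ge C(SHR/\epsilon)^3\ge1$ once $C\ge 8$. Then $L\le6\iota+\ln y\le6\iota y^{1/6}$. The right side of (1) is therefore at most $9C_0SHR\,y^{-1/3}$, which is at most $\epsilon$ for $C=(9C_0)^3$. $\square$

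The first lemma is standard.

**Lemma 1.** *Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$. Put $X=\sum_iX_i$ and $\mu=\sum_i\mathbb E[X_i\mid\mathcal F_{i-1}]$. For any $\theta\in(0,1]$, with probability at least $1-2e^{-\ell}$,*

$$
(1-\theta/2)\mu-\ell/\theta\le X\le(1+\theta)\mu+\ell/\theta .
$$

*Proof.* Convexity gives $e^{\lambda X_i}\le1+(e^\lambda-1)X_i$. Conditioning successively, we obtain $\mathbb E\exp\big(\lambda X-(e^\lambda-1)\mu\big)\le1$. Apply Markov's inequality with $\lambda=\pm\theta$, and use $e^\theta-1\le\theta+\theta^2$ and $1-e^{-\theta}\ge\theta-\theta^2/2$. $\square$

Next we show that each target is reached at a constant fraction of the best rate, apart from an additive term that is polylogarithmic in $N$.

**Lemma 2.** *With probability at least $1-4Ke^{-\ell}$, every target $(x,a_x)$ satisfies*

$$
n(x,a_x)\ge Nq(x)/30-88S^2AH^2\ell^2 .
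$$

*Proof.* Fix a target. Let $p'$ be the transition law of $\mathcal M'$ and $W_t$ its optimal value functions. Then $0\le W_t\le1$ and $\mathbb E_{s_0\sim b_0}W_0(s_0)=q(x)$. We omit the argument $(s,a)$ from $p'$, $\tilde p$ and $m$.

*Step 1: the bonus.* Backward induction in the update rule gives $0\le\underline V_t\le\overline V_t\le H-t$. For $m\ge2$, the first term of $\beta(\overline V_{t+1})$ is therefore at most

$$
2\sqrt{2LH\,\tilde p\,\overline V_{t+1}/m}\le\tilde p\,\overline V_{t+1}/H+2H^2L/m .
$$

The other two terms sum to between $5HL/(3m)$ and $8HL/m$. Hence

$$
\frac{H\ell}{m}\le\beta(\overline V_{t+1})\le\frac{\tilde p\,\overline V_{t+1}}{H}+\frac{7H^2\ell}{m}. \tag{2}
$$

*Step 2: concentration.* For each pair of $\mathcal M'$ and each $m\le NH$, consider its first $m$ successors, again drawn in advance. Apply Lemma 1 with parameter $1/H$ to the values of $W_1,\dots,W_H$ and of the $S+1$ state indicators at these successors. Put $\rho=1-1/(2H)$. If all these applications succeed, then in every episode, whenever $m\ge1$,

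$$
\tilde pW_{t+1}\ge\rho\,p'W_{t+1}-\frac{H\ell}{m},\qquad
\tilde p(s')\le\Big(1+\frac1H\Big)p'(s')+\frac{H\ell}{m}. \tag{3}
$$

For the next two steps, fix episode $k$ and any preceding history for which (3) holds at its start.

*Step 3: a lower bound on $\overline V$.* We claim that $\overline V_t\ge\rho^{H-t}W_t$. This is clear for $t=H$. For the inductive step, let $a$ be optimal for $W_t(s)$. If $Q_t(s,a)=H-t$, the claim follows from $W_t\le1$. Otherwise $m\ge2$, and the lower bounds in (2) and (3) give

$$
Q_t(s,a)\ge r'(s)+\rho^{H-t-1}\tilde pW_{t+1}+\frac{H\ell}{m}
\ge r'(s)+\rho^{H-t}p'W_{t+1}\ge\rho^{H-t}W_t(s).
$$

Since $\rho^H\ge1/2$, we conclude that $\overline V_0\ge W_0/2$.

*Step 4: an upper bound on $\overline V$.* Put $B=22SH^2\ell$. At the greedy action,

$$
\overline V_t(s)\le r'(s)+\frac{B}{m+H}+\Big(1+\frac1H\Big)^2p'\,\overline V_{t+1}. \tag{4}
$$

If $m\le H$, this holds because $B/(m+H)\ge H$. If $m>H$, it follows from the upper bounds in (2) and (3), whose additive terms total at most

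$$
\frac{(2(S+1)+7)H^2\ell}{m}\le\frac{B}{2m}\le\frac{B}{m+H}.
$$

Along the trajectory of episode $k$ in $\mathcal M'$, define

$$
Y_k=\sum_{t=0}^{H-1}\left(r'(s_t)+\frac{B}{m(s_t,a_t)+H}\right).
$$

Unroll (4), use $(1+1/H)^{2H}\le e^2$, and compare with Step 3. This yields

$$
\mathbb E[Y_k\mid\text{preceding history}]\ge\frac{q(x)}{2e^2}\ge\frac{q(x)}{15}.
$$

*Step 5: summing over episodes.* On every history, $0\le Y_k\le1+B\le2B$. Apply Lemma 1 with parameter 1 to the sequence $Y_k/(2B)$. If this application and those of Step 2 succeed, then

$$
\sum_{k=1}^NY_k\ge Nq(x)/30-2B\ell .
$$

On the other hand, each unit of reward $r'$ supplies a sample of $(x,a_x)$. Also, the $j$-th visit to a pair in this run has $m+H\ge j$, since an episode has $H$ steps. Thus

$$
\sum_{k=1}^NY_k\le n(x,a_x)+B(S+1)A\big(1+\ln(NH)\big)\le n(x,a_x)+2SAB\ell .
$$

The two displays prove the stated inequality. Over all $SA$ targets we have applied Lemma 1 at most $K+SA\le2K$ times, which gives the stated probability. $\square$

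It remains to compare values. Let $\hat V^\pi$ denote value in the estimated model.

**Lemma 3.** *For any fixed estimates $\hat p,\hat r$ and every policy $\pi$,*

$$
|V^\pi(b_0)-\hat V^\pi(b_0)|\le2HR\sum_sq(s)\min\{1,H\eta(s)\}.
$$

*Proof.* Values depend on rewards only through their means. In both models we may therefore take rewards to be $\{0,R\}$-valued and drawn independently of the next state. The two laws of (reward, next state) at $(s,a)$ then have total variation distance at most $\eta(s)$.

Run $\pi$ in both models with the same initial state and the same internal randomness. While the histories agree, so do the observations, actions and costs. Couple the next outcomes so that they differ with probability at most $\eta(s)$, where $s$ is the common current state. After the first disagreement, continue independently.

Let $Z_s\le H$ count the steps $t<H$ at which the true trajectory is in $s$. A policy that sees all states can imitate $\pi$, so $P(Z_s\ge1)\le q(s)$ and $\mathbb EZ_s\le Hq(s)$. The probability that the first disagreement occurs on a step taken from $s$ is consequently at most

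$$
\min\{P(Z_s\ge1),\ \eta(s)\,\mathbb EZ_s\}\le q(s)\min\{1,H\eta(s)\}.
$$

The two returns are equal if there is no disagreement, and they always differ by at most $2HR$. Summing over $s$ finishes the proof. $\square$

## 5 Conclusion

The guarantee for *Observe-then-Plan* follows from constant-factor coverage and a coupling. Only Step 1 of Lemma 2 uses the formula for EULER's bonus, so the same proof covers any bonus that satisfies (2) and is infinite for $m\le1$. We have not optimized the constants, and we do not claim that the resulting rate is optimal.
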